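\documentclass{article}

\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{enumerate}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\proba{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\ind{\mathds{1}}
\newcommand\eps{\varepsilon}
\newcommand\bX{\mathbf{X}}
\newcommand\bY{\mathbf{Y}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cG{\mathcal{G}}
\newcommand\Var{\mathrm{Var}}
\newcommand\Rb{R^{\mathrm{b}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A sharp threshold for tilting in the subexponential Cramér theorem}
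\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study importance sampling for the probability that the empirical mean of~$n$ independent and identically distributed variables exceeds a fixed positive level. The variables are symmetric, have no atom at zero, and have a tail equivalent to $Ct^\beta\e^{-\xi t^\alpha}$ with $0<\alpha<1$. Since one large variable produces the deviation, it has been proposed to tilt only one. We show that a bounded relative error can be reached by modifying one variable if and only if $\alpha\leq 1/2$. For $\alpha>1/2$, the number of variables to modify has a sharp threshold~$K_n$ of order~$n^\alpha$, even if they are selected after looking at the sample. We find the exact exponential order of the best relative second moment when a fixed fraction of~$K_n$ is allowed, and we show that this moment tends to~$\e^{4s^2}$ at $K_n-s\sqrt n$ for $s\geq0$. Selecting the variables without looking at the sample raises the threshold by a factor of order~$(\log n)^{1/\alpha}$.
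\end{abstract}

\section{Introduction}

The lower bound of a large deviations principle is usually proved by a change of measure that makes the rare event typical. The same change of measure is often a good way to simulate the event. For the empirical mean of~$n$ independent variables with exponential moments, it is the exponential tilting of Cramér's theorem, applied to all the variables~\cite{SB}.

When the tail decays like~$\e^{-\xi t^\alpha}$ with $\alpha\in(0,1)$, the mean exceeds a level $x>0$ because one variable is close to~$nx$. The speed of the deviations is then~$n^\alpha$ and the rate function is $I_\alpha(x)=\xi|x|^\alpha$, see~\cite{Nagaev,GRR}. Ferré~\cite{Ferre} approaches the lower bound by tilting a single variable at subexponential scale, and presents this tilting as the optimal way to reduce the variance of a large deviations estimator. This suggests a quantitative question: what is the least variance of a scheme that modifies only~$k$ variables out of~$n$?

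Schemes acting on one variable are classical for heavy tails. For a fixed number of Weibull summands, the estimator of Asmussen and Kroese~\cite{AK} is logarithmically efficient when $\alpha<\log(3/2)/\log 2$. For a growing number of regularly varying summands, a vanishing relative error is obtained in~\cite{MJB} by conditioning one variable on the dominant part of the event, following a decomposition from~\cite{Juneja}. On the negative side, it is known that the asymptotic description of a heavy-tailed event may give a poor sampler~\cite{ABH}, and that i.i.d.\ changes of measure are inefficient for some level crossing problems~\cite{BJZ}. Partial tilting of light-tailed sums is discussed on examples in~\cite{GT}. These works do not bound from below the number of variables to be modified as~$n$ grows.

In this paper, we answer the question for symmetric variables with no atom at zero and a tail equivalent to $Ct^\beta\e^{-\xi t^\alpha}$, a class containing the examples of~\cite{Ferre}. For $\alpha\leq1/2$, modifying one variable gives a bounded relative error. For $\alpha>1/2$, one has to modify
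\[
K_n\sim \tfrac12\,\E|X|\,I_\alpha'(x)\,n^\alpha
\]
variables, where~$X$ is one summand. With a fixed fraction of this number, every importance sampling scheme needs a number of replications that is exponential in~$n^{2\alpha-1}$, and we find the constant in the exponent. The transition to a vanishing relative error takes place in a window of width~$\sqrt n$, whose profile we compute. We also locate the threshold when the variables are selected blindly, as they are in~\cite{Ferre}.

The role of the value~$1/2$ goes back to Nagaev~\cite{Nagaev}. Below it, the level~$nx$ lies in the big-jump domain~\cite{DDS}, where the conditioning leaves the $n-1$ smallest variables asymptotically unchanged~\cite{AL}. Above it, these variables share a small drift. Our task is to find how well this drift can be imitated by changing few coordinates. For the lower bounds, we test a scheme against a clipped likelihood ratio, an idea that we take from Huber's robust tests~\cite{Huber}. For the upper bounds, the difficulty is to enforce a deterministic budget at a cost of only a factor $1+o(1)$.

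Section~\ref{sec:main} defines the schemes and states the results, which are made explicit on two families in Section~\ref{sec:examples}. The lower and upper bounds are proved in Section~\ref{sec:proof}, and their scope is discussed in Section~\ref{sec:discussion}.

\section{Optimal sampling at subexponential scale}
\label{sec:main}

Let $\bX=(X_1,\dots,X_n)$ be made of independent copies of a real variable~$X$ with law~$\mu$, and set $\bar F(t)=\proba(X\geq t)$.

\begin{assumption}
\label{as:tail}
The variable~$X$ is symmetric and $\proba(X=0)=0$. There are $\alpha\in(0,1)$, $\xi>0$, $\beta\in\R$ and $C_0>0$ such that, as $t\to+\infty$,
\[
\bar F(t)\sim \e^{-H(t)},\qquad H(t)=\xi t^\alpha-\beta\log t-\log C_0 .
\]
\end{assumption}

We fix $x>0$ and write
\[
A=\Big\{y\in\R^n:\ \frac1n\sum_{i=1}^n y_i\geq x\Big\},\qquad P_n=\mu^{\otimes n}(A),\qquad \theta=I_\alpha'(x)=\alpha\xi x^{\alpha-1}.
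\]
To estimate~$P_n$, a scheme modifies some coordinates of~$\bX$ and corrects the bias with a weight. We describe it through the usual notion of a properly weighted sample~\cite{Liu}.

\begin{definition}
\label{def:sampler}
A \emph{sampler} of a finite measure~$\rho$ on~$\R^n$ consists of a vector $\bX\sim\mu^{\otimes n}$, a random set $\cJ\subset\{1,\dots,n\}$, a random vector~$\bY$ with $Y_i=X_i$ for $i\notin\cJ$, and a random weight $W\geq0$, such that
\begin{equation}
\label{eq:proper}
\E[Wf(\bY)]=\int f\,d\rho\qquad\text{for all measurable } f\geq0 .
\end{equation}
It has \emph{budget}~$k$ if $|\cJ|\leq k$ almost surely. It is \emph{blind} if~$\cJ$ is independent of~$\bX$.
\end{definition}

Unless stated otherwise, $\rho=\ind_A\,\mu^{\otimes n}$, so that~$W$ is an unbiased estimator of~$P_n$. We set
\[
R_n(k)=\inf\big\{\E[W^2]/P_n^2:\ \text{samplers with budget } k\big\},
\]
and we denote by $\Rb_n(k)$ the same infimum over blind samplers. Thus $1\leq R_n(k)\leq\Rb_n(k)$, and $R_n(k)-1$ is the best relative variance. Standard importance sampling corresponds to $W=\ind_A(\bY)\,(d\mu^{\otimes n}/dQ)(\bY)$, where~$Q$ is the law of~$\bY$. The new values may depend on the whole sample, even in the blind case. For continuous~$\mu$, the Asmussen--Kroese estimator is the weight of a blind sampler with budget one.

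The threshold is defined through a weak exponential tilting. Let
\[
b_n=n^{(1-\alpha)/4},\qquad \bar y=y\ind_{\{|y|\leq b_n\}},\qquad \Lambda_n(s)=\log\E\big[\e^{s\bar X}\big].
\]
For large~$n$, there is a unique $\theta_n\in[0,2\theta n^{\alpha-1}]$ such that
\begin{equation}
\label{eq:saddle}
\theta_n=H'\big(nx-(n-1)\Lambda_n'(\theta_n)\big).
\end{equation}
We then put
\[
g_n(y)=\e^{\theta_n\bar y-\Lambda_n(\theta_n)}-1,\qquad \nu_n=(1+g_n)\mu,\qquad K_n=\frac n2\int|g_n|\,d\mu .
\]
In words, $K_n/n$ is the total variation distance between~$\nu_n$ and~$\mu$. We check in Section~\ref{sec:prelim} that~$\theta_n$ is well defined and that
\begin{equation}
\label{eq:Kn}
K_n=\tfrac12\,\theta\,\E|X|\,n^\alpha+O(1+n^{2\alpha-1}).
\end{equation}
Finally, for $\tau\in[0,1)$, we define $c_\tau\in(0,+\infty]$ and~$\Psi(\tau)>0$ by
\[
\E\big[(|X|-c_\tau)_+\big]=\tau\,\E|X|,\qquad \Psi(\tau)=\theta^2\,\E\big[\min(|X|,c_\tau)^2\big].
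\]
In particular $c_0=+\infty$ and $\Psi(0)=\theta^2\E[X^2]$. Our main result is the following.

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:tail} hold with $\alpha\geq1/2$, and let $k_n\to+\infty$ be integers.
\begin{enumerate}[(i)]
\item If $k_n/K_n\to\tau\in[0,1)$, then
\[
\lim_{n\to+\infty}\ \frac{1}{n^{2\alpha-1}}\log R_n(k_n)=\Psi(\tau).
\]
\item If $\liminf k_n/K_n\geq1$, then
\[
\log R_n(k_n)=(4+o(1))\,\frac{(K_n-k_n)_+^2}{n}+o(1).
\]
\end{enumerate}
In particular, if $\alpha>1/2$ and $(K_n-k_n)/\sqrt n\to s\in\R$, then $R_n(k_n)\to\exp(4s_+^2)$.
\end{theorem}

For blind samplers, the threshold is larger, and the power of~$n$ in the exponent varies with the budget.

\begin{theorem}
\label{th:blind}
Let Assumption~\ref{as:tail} hold with $\alpha>1/2$, and set
\[
L_n=\theta\,n^\alpha\Big(\frac{2\alpha-1}{\xi}\log n\Big)^{1/\alpha}.
\]
Let $k_n/L_n\to\tau\in(0,+\infty)$. If $\tau>1$, then $\Rb_n(k_n)\to1$. If $\tau<1$, then
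\[
\log\Rb_n(k_n)=n^{(2\alpha-1)(1-\tau^\alpha)+o(1)}.
\]
\end{theorem}

The threshold~$K_n$ also appears when accuracy is measured in probability, and when the budget is imposed only on average.

\begin{theorem}
\label{th:robust}
Let Assumption~\ref{as:tail} hold with $\alpha>1/2$.
\begin{enumerate}[(i)]
\item Let $k_n\to+\infty$ with $k_n/K_n\to\tau\in[0,1)$. Let~$\hat P_n$ be the average of~$M_n$ independent copies of~$W$, where $n^{1-2\alpha}\log M_n\to\zeta$. If $\zeta<\Psi(\tau)/2$, then $\hat P_n/P_n\to0$ in probability for every sequence of samplers with budgets~$k_n$. If $\zeta>\Psi(\tau)/2$, then $\hat P_n/P_n\to1$ in probability for some such sequence.
\item Let $1\leq k_n\leq K_n$. The infimum of $\E[W^2]/P_n^2$ over samplers with $\E|\cJ|\leq k_n$ is equivalent to $K_n/k_n$.
\end{enumerate}
\end{theorem}

For heavier tails one variable suffices, as one expects from~\cite{AK,AL}.

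\begin{prop}
\label{prop:small}
Let Assumption~\ref{as:tail} hold. Then $R_n(1)$ and $\Rb_n(1)$ both tend to~$1$ if $\alpha<1/2$, and to~$\e^{\Psi(0)}$ if $\alpha=1/2$.
\end{prop}

These statements are proved in Section~\ref{sec:proof}. We first comment on them.

\begin{remark}
\begin{itemize}
\item Let $\alpha>1/2$ and let~$k_n$ be any sequence of budgets. By taking subsequences and using that~$R_n$ is non-increasing, Theorem~\ref{th:main} shows that $R_n(k_n)$ tends to one, is bounded, or is at most polynomial in~$n$, if and only if $(K_n-k_n)_+$ is respectively $o(\sqrt n)$, $O(\sqrt n)$, or $O(\sqrt{n\log n})$.
\item The profile~$\exp(4s_+^2)$ depends neither on~$\mu$ nor on~$x$. For $1/2<\alpha<3/4$, one may replace~$K_n$ by the first term of~\eqref{eq:Kn} without moving the window.
\item The obstruction cannot be seen at the speed of the large deviations principle, since $n^{2\alpha-1}=o(n^\alpha)$. It is nevertheless superpolynomial when $\alpha>1/2$.
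\item The scheme of~\cite{Ferre} always tilts~$X_1$. Taking $f=\ind_{\{y_2\geq nx\}}$ in~\eqref{eq:proper}, symmetry and the Cauchy--Schwarz inequality then give $\E[W^2]\geq\bar F(nx)/4$, which is the exponential order of crude Monte Carlo. This is a difficulty of the kind described in~\cite{ABH}, and it calls for a random choice of the index. Our lower bounds cover all such choices and all replacement laws.
\end{itemize}
\end{remark}

\section{Two applications}
\label{sec:examples}

We return to the examples of~\cite{Ferre}, obtained by applying $\phi_p(y)=\mathrm{sign}(y)|y|^p$ to a simple variable. Exponential moments are lost above a critical power. The sampling problem has a second transition, at twice that power.

\begin{prop}[Exponential case]
\label{prop:expo}
Let $X=\phi_p(V)$, where~$V$ has density $\e^{-|v|}/2$ and $p>1$. Then $R_n(1)$ is bounded if and only if $p\geq2$. For $1<p<2$, Theorems~\ref{th:main}--\ref{th:robust} apply with $\alpha=1/p$ and
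\[
K_n\sim\frac{\Gamma(p)}2\,x^{1/p-1}n^{1/p},\qquad \Psi(0)=\frac{\Gamma(2p+1)}{p^2}\,x^{2/p-2}.
\]
\end{prop}

\begin{prop}[Gaussian case]
\label{prop:gauss}
Let $X=\phi_p(G)$, where~$G$ is standard Gaussian and $p>2$. Then $R_n(1)$ is bounded if and only if $p\geq4$. For $p=3$, which is the empirical third moment of a Gaussian sample,
\[
K_n=\frac13\sqrt{\frac2\pi}\,\frac{n^{2/3}}{x^{1/3}}+O(n^{1/3}),\qquad
L_n=\frac{n^{2/3}}{3x^{1/3}}\Big(\frac23\log n\Big)^{3/2},
\]
and any samplers with budgets $o(n^{2/3})$ satisfy $\E[W^2]/P_n^2\geq\exp\big((\tfrac53x^{-2/3}-o(1))\,n^{1/3}\big)$.
\end{prop}

\begin{proof}[Proof of Propositions~\ref{prop:expo} and~\ref{prop:gauss}]
In the first case, $\bar F(t)=\frac12\exp(-t^{1/p})$ and $\E|X|^s=\Gamma(ps+1)$, so that $\xi=1$ and $\theta=x^{1/p-1}/p$. In the second, $\bar F(t)\sim(2\pi)^{-1/2}t^{-1/p}\exp(-t^{2/p}/2)$, so that $\alpha=2/p$, $\xi=1/2$ and $\theta=x^{2/p-1}/p$. Moreover $\E|G|^3=2\sqrt{2/\pi}$ and $\E[G^6]=15$. We conclude with~\eqref{eq:Kn}, Theorem~\ref{th:main}, Proposition~\ref{prop:small} and the monotonicity of~$R_n$.
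\end{proof}

\section{Proof of Theorems~\ref{th:main}--\ref{th:robust}}
\label{sec:proof}

Throughout, $n$ is large, $m=n-1$, and~$C$ denotes constants that do not depend on~$n$. We write $q(f)=\int f\,dq$ and $u_\pm=\max(\pm u,0)$, and we drop the index~$n$ from~$g_n$ and~$\nu_n$.

\subsection{Preliminary estimates}
\label{sec:prelim}

On $[0,2\theta n^{\alpha-1}]$ we have $sb_n\to0$ uniformly, hence $0\leq\Lambda_n''(s)\leq C$. Also $\Lambda_n'(0)=0$ by symmetry. The map $s\mapsto H'(nx-m\Lambda_n'(s))$ therefore equals $\theta n^{\alpha-1}+O(n^{-1}+n^{2\alpha-2})$ on this interval, and its derivative is $O(n^{\alpha-1})$. It is a contraction of the interval, which justifies~\eqref{eq:saddle} and gives the same expansion for~$\theta_n$. Next, $g(y)=\theta_n\bar y+O(\theta_n^2(1+\bar y^2))$ uniformly in~$y$. This yields~\eqref{eq:Kn} and, as $\theta_nb_n^2\to0$,
\begin{equation}
\label{eq:g}
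\|g\|_\infty=O(\theta_nb_n)\to0,\qquad \sup_y\,|g(y)/\theta_n-\bar y|\to0 .
\end{equation}
We also note that Assumption~\ref{as:tail} implies
\begin{equation}
\label{eq:trunc}
\forall\,\eta\in[0,\xi),\qquad n\,\E\big[\e^{\eta|X|^\alpha}\ind_{\{|X|>b_n\}}\big]\to0 .
\end{equation}

\subsubsection*{The law of the bulk}

Let $y^{(i)}\in\R^m$ be the vector~$y\in\R^n$ without its $i$-th coordinate. For $\cG\subset\R^m$, set $A^i(\cG)=\{y\in A:\ y^{(i)}\in\cG\}$. The image of $\ind_{A^i(\cG)}\mu^{\otimes n}$ under $y\mapsto y^{(i)}$ is
\[
\sigma_\cG(dz)=\ind_\cG(z)\,\bar F\Big(nx-\sum_jz_j\Big)\,\mu^{\otimes m}(dz).
\]
With $\hat y=y\ind_{\{y>b_n\}}$ and $\eps\in(0,1/4]$, we use the sets
\[
\cG^*=\Big\{\max_j|z_j|\leq b_n,\ \Big|\sum_jz_j\Big|\leq\frac{nx}4\Big\},\qquad
\cG_\eps=\Big\{\Big|\sum_j\bar z_j\Big|\leq\eps nx,\ \sum_j\hat z_j\leq\eps nx\Big\}.
\]
Let $x_n=nx-m\Lambda_n'(\theta_n)$ and
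\[
a_n=\exp\big(-H(x_n)-m\theta_n\Lambda_n'(\theta_n)+m\Lambda_n(\theta_n)\big),
\]
so that $\log a_n\sim-\xi(nx)^\alpha$. The first lemma says that the variables other than the large one nearly have law~$\nu^{\otimes m}$. It is a version for measures of the estimates of~\cite{Nagaev}. The three lemmas of this subsection are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:bulk}
We have $\sigma_{\cG^*}\geq(1-o(1))\,a_n\ind_{\cG^*}\nu^{\otimes m}$. If $\eps_n\to0$, then $\sigma_{\cG_{\eps_n}}\leq a_n\Upsilon_n\,\nu^{\otimes m}$ for some functions $\Upsilon_n\geq0$ whose norm in $L^s(\nu^{\otimes m})$ tends to one for every $s\in[1,+\infty)$.
\end{lemma}

The second lemma disposes of the rest of~$A$. Let $k_0=1$ if $\alpha\leq1/2$, and otherwise let~$k_0$ be a fixed integer with $k_0^{1-\alpha}>2$.

\begin{lemma}
\label{lem:rest}
There is a sequence $\eps_n\to0$ such that the restriction of~$\mu^{\otimes n}$ to $A\setminus\bigcup_iA^i(\cG_{\eps_n})$ has a blind sampler with budget~$k_0$ and $\E[W^2]=o(a_n^2)$. In particular, its mass is~$o(a_n)$.
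\end{lemma}

\subsubsection*{The clipped likelihood ratio}

Since $\mu(g)=0$, we have $n\mu(g_+)=n\mu(g_-)=K_n$. For real $k\in(0,K_n)$, there are thus unique $c^+,c^->0$ with
\begin{equation}
\label{eq:clip}
n\mu\big((g-c^+)_+\big)=n\mu\big((g+c^-)_-\big)=k .
\end{equation}
For $k\geq K_n$ we take $c^\pm=0$. We set
\[
\psi_k=\max\big(-c^-,\min(g,c^+)\big),\qquad D_n(k)=n\mu(\psi_k^2),\qquad \tilde D_n(k)=n\mu\big((g+k/n)_-^2\big).
\]
From $g-\psi_k=(g-c^+)_+-(g+c^-)_-$, we obtain
\begin{equation}
\label{eq:identity}
\mu(\psi_k)=0,\qquad n\nu(\psi_k)=n\mu(\psi_kg)=D_n(k)+k(c^++c^-).
\end{equation}

\begin{lemma}
\label{lem:D}
Let~$k_n$ be positive real numbers.
\begin{enumerate}[(i)]
\item If $k_n/K_n\to\tau\in[0,1)$, then $D_n(k_n)\sim\Psi(\tau)n^{2\alpha-1}$. Moreover $n\mu(g^2)\sim\Psi(0)n^{2\alpha-1}$.
\item If $\liminf k_n/K_n\geq1$, then $D_n(k_n)=(4+o(1))(K_n-k_n)_+^2/n$.
\item If $\alpha>1/2$ and $k_n/L_n\to\tau\in(0,+\infty)$, then $\tilde D_n(k_n)=n^{(2\alpha-1)(1-\tau^\alpha)+o(1)}$.
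\end{enumerate}
\end{lemma}

\subsection{Proof of the lower bounds}

Let $\pi=\mu^{\otimes n}(\,\cdot\,|A)$. By~\eqref{eq:proper} and the Cauchy--Schwarz inequality, every sampler satisfies
\begin{equation}
\label{eq:CS}
\pi(f)^2\leq\frac{\E[W^2]}{P_n^2}\;\E\big[f(\bY)^2\big]\qquad\text{for all bounded } f\geq0 .
\end{equation}
We apply this to functions of an additive statistic $T(y)=\sum_{i=1}^n\psi(y_i)$. We first describe~$T$ under~$\pi$, and then choose~$\psi$ so that a small budget cannot move~$T$ far enough.

\subsubsection*{Additive statistics under the conditioned law}

Let~$\psi$ depend on~$n$, with $\|\psi\|_\infty\to0$. The probability $\tilde\nu=\e^\psi\nu/\nu(\e^\psi)$ has a density with respect to~$\mu$ that tends uniformly to one. Under~$\tilde\nu$, the variable~$\bar y$ thus has mean~$o(1)$ and bounded variance. Chebyshev's inequality and~\eqref{eq:trunc} give $\tilde\nu^{\otimes m}(\cG^*)\to1$. The sets $A^i(\cG^*)$ are disjoint, because on $A^i(\cG^*)$ the coordinate~$y_i$ is the only one above~$b_n$. By Lemma~\ref{lem:bulk},
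\[
\int_A\e^T\,d\mu^{\otimes n}\geq(1-o(1))\,na_n\,\nu(\e^\psi)^m\,\tilde\nu^{\otimes m}(\cG^*)=(1-o(1))\,na_n\,\nu(\e^\psi)^n .
\]
For $\psi=0$ this bounds~$P_n$ from below, and Lemmas~\ref{lem:bulk} and~\ref{lem:rest} give the matching upper bound. Hence
\begin{equation}
\label{eq:Pn}
P_n\sim na_n .
\end{equation}
For any probability~$q$, a Taylor expansion around~$q(\psi)$ gives
\begin{equation}
\label{eq:taylor}
\log q(\e^\psi)=q(\psi)+\big(\tfrac12+o(1)\big)\Var_q(\psi),
\end{equation}
uniformly in~$q$. Also $\Var_\nu(\psi)=(1+o(1))\Var_\mu(\psi)$ by~\eqref{eq:g}. We have thus shown that
\begin{equation}
\label{eq:laplace}
2\log\pi(\e^T)\geq2n\nu(\psi)+(1-o(1))\,n\Var_\mu(\psi)-o(1).
\end{equation}
The same disjointness, with Lemma~\ref{lem:bulk} and~\eqref{eq:Pn}, shows that for any sets $\mathcal E_n\subset\R^m$,
\begin{equation}
\label{eq:transfer}
\nu^{\otimes m}(\mathcal E_n)\to1\quad\Longrightarrow\quad\pi\big(y^{(i)}\in\mathcal E_n\text{ for some }i\big)\to1 .
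\end{equation}

\subsubsection*{Arbitrary samplers}

Take $k=k_n$ and $\psi=\psi_k$. Changing one coordinate increases~$T$ by at most $c^++c^-$, so that
\begin{equation}
\label{eq:lip}
T(\bY)\leq T(\bX)+k(c^++c^-).
\end{equation}
Using~\eqref{eq:identity} in~\eqref{eq:taylor} and~\eqref{eq:laplace}, we get
\[
\begin{aligned}
\log\E\big[\e^{2T(\bY)}\big]&\leq2k(c^++c^-)+(2+o(1))D_n(k),\\
2\log\pi(\e^T)&\geq2k(c^++c^-)+(3-o(1))D_n(k)-o(1).
\end{aligned}
\]
The terms $2k(c^++c^-)$ carry no error factor and cancel exactly. This matters in the critical window, where they are much larger than~$D_n(k)$. Inequality~\eqref{eq:CS} with $f=\e^T$ yields
\[
\log R_n(k)\geq(1-o(1))D_n(k)-o(1).
\]
With Lemma~\ref{lem:D}, this proves the lower bounds in Theorem~\ref{th:main} and Proposition~\ref{prop:small}.

\subsubsection*{Blind samplers}

Take now $\psi=-(g+k/n)_-$, where $k=k_n=o(n)$. Since $\psi\leq0$, we have $T(\bY)\leq\sum_{i\notin\cJ}\psi(X_i)$. As~$\cJ$ is independent of~$\bX$ and $\mu(\e^{2\psi})\leq1$,
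\[
\log\E\big[\e^{2T(\bY)}\big]\leq(n-k)\log\mu(\e^{2\psi})=2(n-k)\mu(\psi)+(2+o(1))\,n\Var_\mu(\psi).
\]
Moreover $n\nu(\psi)-(n-k)\mu(\psi)=n\mu\big(\psi\,(g+k/n)\big)=\tilde D_n(k)$, and $n\Var_\mu(\psi)\leq\tilde D_n(k)$. Thus~\eqref{eq:CS} and~\eqref{eq:laplace} give
\[
\log\Rb_n(k)\geq(1-o(1))\tilde D_n(k)-o(1),
\]
which is the lower bound in Theorem~\ref{th:blind} by Lemma~\ref{lem:D}.

\subsubsection*{Number of replications and mean budget}

For Theorem~\ref{th:robust}(i), we follow the principle of~\cite{CD} and exhibit a set that carries~$\pi$ but is not visited. Take $k=k_n$, $\psi=\psi_k$ and $D=D_n(k)\to+\infty$. Choose $\eps>0$ with $\zeta<(\frac12-\eps)\Psi(\tau)$, and let
\[
B=\{T\geq k(c^++c^-)+(1-\eps)D\}.
\]
Under~$\nu^{\otimes m}$, the sum $\sum_j\psi(z_j)$ has mean $k(c^++c^-)+D+o(1)$ and variance at most~$2D$. Chebyshev's inequality and~\eqref{eq:transfer} give $\pi(B)\to1$. On the other hand, by~\eqref{eq:lip} and~\eqref{eq:taylor},
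\[
\proba(\bY\in B)\leq\e^{-(1-\eps)D}\mu(\e^\psi)^n=\e^{-(1/2-\eps+o(1))D}=o(1/M_n).
\]
With probability tending to one, no replication falls in~$B$. In that case~$\hat P_n$ is the average of the copies of $W\ind_{\{\bY\notin B\}}$, whose mean is $P_n\pi(B^c)=o(P_n)$. Markov's inequality gives $\hat P_n/P_n\to0$ in probability.

For Theorem~\ref{th:robust}(ii), let~$T(y)$ be the number of indices with $g(y_i)>0$. Fix $\eps\in(0,1/2)$ and let $B=\{T\geq n\mu(g>0)+(1-\eps)K_n\}$. We have $\nu(g>0)=\mu(g>0)+K_n/n$ and $K_n/\sqrt n\to+\infty$, so $\pi(B)\to1$ by Chebyshev's inequality and~\eqref{eq:transfer}. Since $T(\bY)\leq T(\bX)+|\cJ|$, the inequalities of Hoeffding and Markov give
\[
\proba(\bY\in B)\leq\e^{-2\eps^2K_n^2/n}+\frac{k_n}{(1-2\eps)K_n}.
\]
The first term is $o(1/K_n)$. The lower bound follows from~\eqref{eq:CS} with $f=\ind_B$, letting $\eps\to0$.

\subsection{Upper bounds}

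Fix $r\in(1,2]$. Only $r=2$ is needed, except for Theorem~\ref{th:robust}(i). For a finite measure~$\rho$ on~$\R^n$ or~$\R^m$, let $N_k(\rho)$ be the infimum of $\|W\|_r=\E[W^r]^{1/r}$ over its samplers with budget~$k$.

\subsubsection*{Reduction to the bulk}

The functional~$N_k$ is homogeneous. It is non-decreasing in~$\rho$, since a weight can be multiplied by a density bounded by one. It is also subadditive. Indeed, given samplers of finitely many measures with weights~$W_j$, run the $j$-th one with probability proportional to~$\|W_j\|_r$ and divide its weight by this probability. This samples the sum of the measures, with $\|W\|_r=\sum_j\|W_j\|_r$.

A sampler of~$\sigma_\cG$ with budget $k-1$ gives a sampler of $\ind_{A^i(\cG)}\mu^{\otimes n}$ with budget~$k$ and the same weight. Given its output~$z$, we add the index~$i$ to~$\cJ$ and draw~$Y_i$ from~$\mu$ conditioned on $[nx-\sum_jz_j,+\infty)$. All these operations preserve blindness. By Lemmas~\ref{lem:bulk} and~\ref{lem:rest} and by~\eqref{eq:Pn}, for $k\geq k_0$,
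\begin{equation}
\label{eq:reduction}
\frac{N_k(\ind_A\mu^{\otimes n})}{P_n}\leq(1+o(1))\,N_{k-1}(\rho_n)+o(1),\qquad\rho_n=\Upsilon_n\nu^{\otimes m}.
\end{equation}

We sample~$\rho_n$ by removing a small mass~$v\mu$ from the law of each coordinate and inserting a mass~$w\mu$. Let $d_n=n^{(1+\alpha)/4}$, and note that $d_n=o(\sqrt n)$.

\begin{lemma}
\label{lem:construction}
Let $v,w\geq0$ be functions depending on~$n$, with $\mu(v)=\mu(w)=\delta$, and let $h=w-v$. Let $k_n\geq k_0$. Assume that either $v=w=0$, or
\[
\|v\|_\infty+\|w\|_\infty=O(\theta_nb_n),\qquad\theta_n=O(\delta),\qquad k_n\geq n\delta+3d_n .
\]
Then
\[
\log\frac{N_{k_n}(\ind_A\mu^{\otimes n})}{P_n}\leq\Big(\frac{r-1}2+o(1)\Big)\,n\mu\big((g-h)^2\big)+o(1).
\]
If~$v$ is a constant function, this bound is achieved by blind samplers.
\end{lemma}

\subsubsection*{Choice of the modification}

Let us first deduce the upper bounds from Lemma~\ref{lem:construction}, taking $r=2$ unless stated otherwise. The choice $v=w=0$ gives $\log\Rb_n(k_0)\leq(1+o(1))\,n\mu(g^2)+o(1)$. By Lemma~\ref{lem:D}, this settles Proposition~\ref{prop:small} and the case $\tau=0$ of Theorem~\ref{th:main}.

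In the other cases of Theorem~\ref{th:main}, we have $d_n=o(K_n)$, and $k_n'=\min(k_n-3d_n,K_n)$ is of order~$n\theta_n$. With the levels~$c^\pm$ associated with~$k_n'$, we take
\[
w=(g-c^+)_+,\qquad v=(g+c^-)_- .
\]
Then $n\delta=k_n'$ and $g-h=\psi_{k_n'}$, so $\log R_n(k_n)\leq(1+o(1))D_n(k_n')+o(1)$. In case~(i), $k_n'/K_n\to\tau$. In case~(ii), $K_n-k_n'\leq(K_n-k_n)_++o(\sqrt n)$. Lemma~\ref{lem:D} completes the proof of Theorem~\ref{th:main}.

For Theorem~\ref{th:blind}, fix $\tau'\in(0,\tau)$ and set $k_n'=\tau'L_n$ and $\chi=(g+k_n'/n)_-$. We take
\[
w=(g+k_n'/n)_+,\qquad v\equiv\delta=\mu(w)=k_n'/n+\mu(\chi).
\]
Since $\chi\leq g_-$, we have $k_n'\leq n\delta\leq k_n'+K_n=(\tau'+o(1))L_n$, and the conditions of Lemma~\ref{lem:construction} hold. Here $h-g=\chi-\mu(\chi)$, so $\log\Rb_n(k_n)\leq(1+o(1))\tilde D_n(k_n')+o(1)$. We conclude by Lemma~\ref{lem:D}, choosing $\tau'>1$ if $\tau>1$, and letting $\tau'\uparrow\tau$ if $\tau<1$.

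For Theorem~\ref{th:robust}(i), choose $r\in(1,2]$ with $r\Psi(\tau)/2<\zeta$. The functions $v,w$ used for Theorem~\ref{th:main}(i) provide samplers with $\log\E[(W/P_n)^r]\leq(\frac{r(r-1)}2\Psi(\tau)+o(1))n^{2\alpha-1}$. The von Bahr--Esseen inequality then gives
\[
\E\big|\hat P_n/P_n-1\big|^r\leq8M_n^{1-r}\,\E\big[(W/P_n)^r\big]\to0 .
\]
For Theorem~\ref{th:robust}(ii), Theorem~\ref{th:main} provides a sampler with budget~$\lceil K_n\rceil$ and $\E[W^2]\sim P_n^2$. We run it with probability $k_n/\lceil K_n\rceil$ and divide its weight by this probability. Otherwise we modify nothing and return the weight zero. The relative second moment is then equivalent to $K_n/k_n$.

\subsubsection*{Proof of Lemma~\ref{lem:construction}}

Set $Q=((1+h)\mu)^{\otimes m}$ and $f=d\rho_n/dQ$, and fix $s>1$. The main step is to show that the budget costs almost nothing:
\begin{equation}
\label{eq:budget}
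N_{k_n-1}(\rho_n)\leq(1+o(1))\,\|f\|_{L^{rs}(Q)} .
\end{equation}
If $v=w=0$, it suffices to take $\bY=\bX$ and $W=f(\bX)$. Otherwise, write $d=d_n$ and choose $\omega=C\theta_nb_n$ with $\omega\geq\|v\|_\infty+\|w\|_\infty$. Since $\omega^2/\delta=O(\theta_nb_n^2)$ and $n\delta\leq n\omega=O(n^{(1+3\alpha)/4})$, we have
\begin{equation}
\label{eq:scales}
n\omega^2=o(n\delta),\qquad n\delta=o(d^2).
\end{equation}

Modifying the coordinates independently may exceed the budget. We therefore split~$\R^m$ into layers, and slow down the modification on the layers that call for too many changes.

For $t\in[0,1]$, mark each index~$i$ independently with probability $(1-t)v(X_i)$, and replace the marked coordinates by independent variables with law $w\mu/\delta$. The resulting vector~$\bY'$ has law $Q_t=((1+(1-t)h)\mu)^{\otimes m}$. Given $\bY'=z$, the marks are independent, with probabilities~$\kappa_t(z_i)$, where
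\[
\kappa_t=\frac{(1-t)w}{1+(1-t)h}=\Big(1-\frac{t}{1+(1-t)h}\Big)\kappa_0\leq\Big(1-\frac t2\Big)\kappa_0 .
\]
Let $V(z)=\sum_i\kappa_0(z_i)$. Under $Q=Q_0$, this is a sum of independent variables in $[0,2\omega]$ with mean $m\delta\leq n\delta$. We partition~$\R^m$ into
\[
E_0=\{V\leq n\delta+d\},\qquad E_j=\{n\delta+jd<V\leq n\delta+(j+1)d\},\quad1\leq j\leq n,
\]
and we use $t_j=\min(1,2jd/(n\delta))$ for the layer~$E_j$.

Let~$J$ be the number of marks when $t=t_j$, and let $z\in E_j$. If $t_j=1$, then $J=0$. Otherwise
\[
\E[J\,|\,\bY'=z]\leq\Big(1-\frac{jd}{n\delta}\Big)\big(n\delta+(j+1)d\big)\leq n\delta+d .
\]
The conditional variance of~$J$ is at most its conditional mean, and $k_n-1\geq n\delta+2d$. By Chebyshev's inequality and~\eqref{eq:scales},
\[
\varpi_j(z):=\proba(J\leq k_n-1\,|\,\bY'=z)\geq1-\frac{n\delta+d}{d^2}=1-o(1),
\]
uniformly in~$j$ and $z\in E_j$. If $J\leq k_n-1$, we let~$\cJ$ be the set of marks and return $\bY=\bY'$, with weight
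\[
W_j=\frac{\ind_{E_j}(\bY')}{\varpi_j(\bY')}\,\frac{d\rho_n}{dQ_{t_j}}(\bY').
\]
If $J\geq k_n$, we return $\cJ=\emptyset$, $\bY=\bX$ and $W_j=0$. This is a sampler of $\ind_{E_j}\rho_n$ with budget $k_n-1$, and it is blind if~$v$ is constant.

Let $\Delta_j=dQ/dQ_{t_j}$, and define~$s'$ by $1/s+2/s'=1$. Hölder's inequality gives
\begin{equation}
\label{eq:holder}
\E[W_j^r]\leq(1+o(1))\int_{E_j}f^r\Delta_j^{r-1}\,dQ\leq(1+o(1))\,\|f\|_{L^{rs}(Q)}^r\Big(Q(E_j)\,Q\big(\Delta_j^{(r-1)s'}\big)\Big)^{1/s'} .
\end{equation}
If~$\ell$ is a probability density with respect to a probability~$q$ and $\|\ell-1\|_\infty\to0$, then for each fixed $u\in\R$ a Taylor expansion shows that
\begin{equation}
\label{eq:renyi}
\log q(\ell^u)=\Big(\frac{u(u-1)}2+O(\|\ell-1\|_\infty)\Big)\,q\big((\ell-1)^2\big).
\end{equation}
We apply this with $q=(1+h)\mu$, $\ell=1-t_jh/(1+h)$ and $u=-(r-1)s'$, and we bound~$Q(E_j)$ by Hoeffding's inequality. For all $j\geq0$, we obtain
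\[
Q(E_j)\,Q\big(\Delta_j^{(r-1)s'}\big)\leq\exp\Big(-\frac{j^2d^2}{2n\omega^2}+Cn\omega^2t_j^2\Big)\leq\exp\Big(-\frac{j^2d^2}{4n\omega^2}\Big).
\]
The last step uses $n\omega^2t_j^2\leq4(\omega^2/\delta)^2\,j^2d^2/(n\omega^2)$ and $\omega^2/\delta\to0$. Since $d^2/(n\omega^2)\to+\infty$ by~\eqref{eq:scales}, inequality~\eqref{eq:holder} gives $\sum_j\|W_j\|_r\leq(1+o(1))\|f\|_{L^{rs}(Q)}$. Subadditivity now proves~\eqref{eq:budget}.

It remains to bound the norm of~$f$. Let $u=rs$, $q=(1+h)\mu$ and $\ell=d\nu/dq$, so that $f=\Upsilon_n\ell^{\otimes m}$. By Hölder's inequality and Lemma~\ref{lem:bulk},
\[
\int f^u\,dQ=\int\Upsilon_n^u\,(\ell^{\otimes m})^{u-1}\,d\nu^{\otimes m}\leq(1+o(1))\,q\big(\ell^{1+(u-1)s}\big)^{m/s}.
\]
We have $q((\ell-1)^2)=(1+o(1))\mu((g-h)^2)$. Hence, by~\eqref{eq:renyi},
\[
\log\|f\|_{L^u(Q)}\leq\Big(\frac{(u-1)(1+(u-1)s)}{2u}+o(1)\Big)\,n\mu\big((g-h)^2\big)+o(1).
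\]
The fraction tends to $(r-1)/2$ as $s\downarrow1$. Since $s>1$ is arbitrary, Lemma~\ref{lem:construction} follows from~\eqref{eq:reduction} and~\eqref{eq:budget}. This ends the proof of the three theorems.

\section{Discussion}
\label{sec:discussion}

Under Assumption~\ref{as:tail}, we have determined how far the single variable strategy of~\cite{Ferre} can be improved. With a random index and a suitable replacement law, it reaches a bounded relative error exactly when $\alpha\leq1/2$. For $\alpha>1/2$, the number of variables to modify grows like the speed of the large deviations principle, with a constant given by the derivative of the rate function.

The proofs explain the difference between the two thresholds. Near~$K_n$, the clipped likelihood ratio is essentially a multiple of the sign function. The last obstruction is thus the number of positive variables, whose standard deviation is~$\sqrt n/2$ for every~$\mu$, and this gives the universal profile. A blind sampler can add values but cannot choose which ones it removes. Its last obstruction is an excess of very negative values, so the logarithm in~$L_n$ comes from the left tail, although the deviation is to the right.

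Our results concern weighted samples in the sense of Definition~\ref{def:sampler}. They count modified coordinates and replications, and they do not address running time. We leave open the critical window around~$L_n$, as well as the case where only the logarithmic behaviour of the tail is known. It would also be interesting to know whether the correlated systems that motivate~\cite{Ferre} behave similarly, with a weak control over the whole trajectory needed in addition to one large excursion.

\appendix
\section{Some technical results}
\label{sec:appendix}

We use two classical inequalities for independent centered variables $Z_1,\dots,Z_l$. If each takes values in an interval of length~$b$, Hoeffding's inequality~\cite{Hoeffding} states that $\proba(\sum_iZ_i\geq t)\leq\exp(-2t^2/(lb^2))$ for $t\geq0$. For $r\in[1,2]$, the von Bahr--Esseen inequality~\cite{vBE} states that $\E|\sum_iZ_i|^r\leq2\sum_i\E|Z_i|^r$.

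\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
Let $U(z)=\sum_j(\bar z_j-\Lambda_n'(\theta_n))$. Then $nx-\sum_j\bar z_j=x_n-U$, $H'(x_n)=\theta_n$, and
\[
\e^{-H(x_n)+\theta_nU}\mu^{\otimes m}=a_n\nu^{\otimes m}.
\]
On $[nx/2,+\infty)$, the function~$H$ is concave, $0\leq H'\leq Cn^{\alpha-1}$, $|H''|\leq Cn^{\alpha-2}$, and $\bar F=(1+o(1))\e^{-H}$ uniformly. On~$\cG^*$ we have $z_j=\bar z_j$ for all~$j$, and $H(x_n-U)\leq H(x_n)-\theta_nU$ by concavity. This proves the first claim.

On~$\cG_{\eps_n}$, let $Z=\sum_j\hat z_j$. Then $nx-\sum_jz_j\geq x_n-U-Z\geq nx/2$, and
\[
H(x_n-U-Z)\geq H(x_n)-\theta_nU-Cn^{\alpha-2}U^2-Cn^{\alpha-1}Z .
\]
Each~$\hat z_j$ is at most $\eps_nnx$, so $n^{\alpha-1}Z\leq(\eps_nx)^{1-\alpha}\sum_j\hat z_j^\alpha$. As~$\bar F$ is non-increasing, we may take
\[
\Upsilon_n=(1+o(1))\exp\big(Cn^{\alpha-2}U^2\big)\exp\Big(C\eps_n^{1-\alpha}\sum_j\hat z_j^\alpha\Big).
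\]
Under~$\nu^{\otimes m}$, the variable~$U$ is centered and $\nu^{\otimes m}(|U|\geq t)\leq2\exp(-t^2/(2nb_n^2))$. Since $n^{\alpha-1}b_n^2\to0$, every fixed moment of the first exponential tends to one. For large~$n$, every fixed moment of the second is at most $(1+2\E[\e^{\xi|X|^\alpha/2}\ind_{\{X>b_n\}}])^n$, which tends to one by~\eqref{eq:trunc}. Both exponentials are at least one, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rest}]
We treat the residual event separately, as in~\cite{Juneja,MJB}, using a symmetric form of the tilting of~\cite{Ferre}, which is also a form of hazard rate twisting~\cite{JS}. By a diagonal argument, it is enough to prove the bound for each fixed $\eps\in(0,1/4]$.

Let $\eps'\in(0,\eps)$, and split $A\setminus\bigcup_iA^i(\cG_\eps)$ into the part~$B'$ where $|\sum_i\bar y_i|>\eps'nx$ and the remaining part~$B''$. By the mixing rule that gives subadditivity of~$N_k$, the two parts can be sampled separately. Hoeffding's inequality gives $\mu^{\otimes n}(B')\leq2\exp(-(\eps'x)^2n^{(1+\alpha)/2}/2)=o(a_n^2)$, so $\bY=\bX$ and $W=\ind_{B'}(\bX)$ will do for~$B'$.

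For $y\in B''$, let $s_1\geq\dots\geq s_n\geq s_{n+1}=0$ be the ordered values of the~$\hat y_i$, and let~$S$ be their sum. Since $y\in A$, we have $S\geq(1-\eps')nx$. If $\hat y_i=s_1$, then $\bar y_i=0$, and $y^{(i)}\notin\cG_\eps$ forces $S-s_1>\eps nx$. Consider the concave, $\alpha$-homogeneous function
\[
\Phi(s)=\sum_{j\leq n}s_j^\alpha+\sum_{j\leq k_0}s_j^\alpha .
\]
The vector $s/S$ is the convex combination, with coefficients $j(s_j-s_{j+1})/S$, of the vectors $e_j=(1/j,\dots,1/j,0,\dots,0)$ having~$j$ non-zero entries. We have $\Phi(e_1)=2$. For $j\geq2$,
\[
\Phi(e_j)=\frac{j+\min(j,k_0)}{j^\alpha}\geq\gamma>2,
\]
with $\gamma=3/\sqrt2$ if $\alpha\leq1/2$, and $\gamma=\min(2^{2-\alpha},k_0^{1-\alpha})$ otherwise. For $k_0=1$, this comparison is the one behind the restriction on~$\alpha$ in~\cite{AK}. By concavity, $\Phi(s)\geq S^\alpha\big(2+(\gamma-2)\eps nx/S\big)$. Distinguishing $S\geq2nx$ from $S<2nx$ and taking~$\eps'$ small, we find $\gamma'>2$ such that $\Phi(s)\geq\gamma'(nx)^\alpha$ on~$B''$.

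Choose $\eta<\xi$ with $\eta\gamma'>2\xi$, and let $C_\eta=\E[\e^{\eta|X|^\alpha}]$. Pick~$k_0$ distinct indices uniformly, and redraw these coordinates independently from $C_\eta^{-1}\e^{\eta|y|^\alpha}\mu(dy)$. The density of~$\bY$ with respect to~$\mu^{\otimes n}$ is at least $(nC_\eta)^{-k_0}\exp(\eta\sum_{j\leq k_0}s_j^\alpha)$. Let~$W$ be $\ind_{B''}(\bY)$ divided by this density. Then
\[
\E[W^2]\leq(nC_\eta)^{k_0}\int_{B''}\e^{-\eta\Phi(s)+\eta\sum_js_j^\alpha}\,d\mu^{\otimes n}\leq(nC_\eta)^{k_0}\,\e^{-\eta\gamma'(nx)^\alpha}\,\E\big[\e^{\eta\hat X^\alpha}\big]^n .
\]
The last factor tends to one by~\eqref{eq:trunc}, so $\E[W^2]=o(a_n^2)$. The claim on the mass follows from $\E[W]\leq\E[W^2]^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
By~\eqref{eq:g}, $g(y)/\theta_n\to y$ for all~$y$, and $|g(y)|/\theta_n\leq|y|+1$. The two functions $c\mapsto\mu((\pm g/\theta_n-c)_+)$ therefore converge uniformly on $[0,+\infty)$ to $\frac12\E[(|X|-c)_+]$. This limit is continuous, positive and strictly decreasing to zero. If $k_n<K_n$ and $k_n/K_n\to\tau\in[0,1]$, it follows from~\eqref{eq:clip} that $c^\pm/\theta_n\to c_\tau$, where $c_1=0$. Dominated convergence and $n\theta_n^2\sim\theta^2n^{2\alpha-1}$ give~(i).

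For~(ii), only the indices with $k_n<K_n$ matter, and along them $c^\pm/\theta_n\to0$. Thus $\min(g_\pm(y),c^\pm)/c^\pm\to\ind_{\{\pm y>0\}}$ for $y\neq0$. Since $\proba(X>0)=\proba(X<0)=1/2$,
\[
K_n-k_n=n\mu\big(\min(g_\pm,c^\pm)\big)\sim\frac{nc^\pm}2,\qquad
D_n(k_n)\sim\frac n2\big((c^+)^2+(c^-)^2\big)\sim\frac{4(K_n-k_n)^2}{n}.
\]

For~(iii), let $u_n=k_n/(n\theta_n)$, so that $\xi u_n^\alpha\sim\tau^\alpha(2\alpha-1)\log n$. By~\eqref{eq:g} and symmetry,
\[
\proba(u_n+2\leq X\leq b_n)\leq\frac{\tilde D_n(k_n)}{n\theta_n^2}\leq\E\big[(X-u_n+1)_+^2\big].
\]
By Assumption~\ref{as:tail}, both sides equal $\exp(-(1+o(1))\xi u_n^\alpha)$, which proves~(iii).
\end{proof}

\end{document}
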